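# The Rate of Convergence of Random Vehicle Routing Problems with Bounded Tours, and a Heuristic That Attains It

Claude

*Autonomous unpublished manuscript*

We study how fast the expected cost per customer of a routing problem with $n$ i.i.d. customers approaches its limit. We assume only that tours have at most $M$ stops, that costs are nonnegative and measurable, and that single-customer tours have bounded cost. For $0<\alpha<1/2$, we show that the error is of order $n^{-\alpha}$ if and only if the same is true of a deterministic linear program with density constraints. We also compare the optimum, its set partitioning relaxation and a randomized diving heuristic: for $0<\alpha<1$, if one of the three has error of order $n^{-\alpha}$, then all do. No logarithmic factors are lost. The heuristic is polynomial for fixed $M$ and uses no knowledge of the distribution.

As an application, we consider the planar capacitated problem with a bounded, compactly supported location density and independent loads uniform on $[0,a]$, $a\le1$. We show that the expected optimal cost exceeds the radial bound by $\Theta(n^{k/(2k-1)})$, where $k=\lfloor 2/a\rfloor$.

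(*Vehicle Routing; Set Partitioning; Probabilistic Analysis; Rates of Convergence; Diving Heuristics*)

## Introduction and Overview

The leading term of the cost of a random vehicle routing problem (VRP) is well understood. Federgruen and van Ryzin (1997) identified it, for a broad class of problems, as $n$ times a limit of linear program values. For planar problems with $d$ customer attributes and Lipschitz attribute densities, they bounded the remainder by $O(n^{(d+3)/(d+4)})$. Their bound also covers their aggregation heuristic and the set covering relaxation, whose asymptotic tightness for time window problems is due to Bramel and Simchi-Levi (1997).

The remainder matters. It measures economies of scale, and it is what distinguishes one asymptotically optimal heuristic from another. Yet its true order is known only for special models. It is $\sqrt n$ for equal loads and a fixed capacity (Rhee 1994), and $n^{2/3}$ for uniform locations and loads uniform on $[0,1]$ (Bramel et al. 1992). This leaves two general questions. What determines the order for a given problem and distribution? Can an efficient heuristic attain it?

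An informal count shows that the number of attributes does not settle the first question. Suppose a full vehicle carries $k$ loads. A given customer belongs to about $n^{k-1}h^{2(k-1)}\cdot h$ sets of $k$ customers that lie within distance $h$ of each other and fill a vehicle to within $h$. Such sets appear at $h=n^{-(k-1)/(2k-1)}$, which suggests a remainder of order $nh=n^{k/(2k-1)}$. For $k\ge3$, however, a grid of mesh $h$ creates far more customer types than there are customers, so aggregation cannot work at this scale. One must instead select disjoint tours from a sparse hypergraph, and that problem is NP-hard in general.

We answer both questions for problems with a bounded number of stops per tour. A deterministic linear program determines the order of the remainder whenever that order is a power of $n$ strictly between $\sqrt n$ and $n$. A simple heuristic attains the order whenever it is a power strictly between $1$ and $n$. The heuristic solves the set partitioning relaxation, fixes one tour at random according to the solution, and repeats. Neither result uses geometry, smoothness, or independence between locations and attributes.

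Heuristics that fix a column and reoptimize are standard in column generation, where they are called diving heuristics (Sadykov et al. 2019). Our version is the iterative randomized rounding of Byrka et al. (2013), which Kulik et al. (2023) applied to vector bin packing. Treating the uncovered items as a random subset is an idea found in Bansal et al. (2009). Those three analyses concern approximation ratios. Alon et al. (2012) combined fractional matchings of random subsets with the nibble method to obtain nearly perfect matchings; see Kahn (1996) for the nibble in linear programming form, and Gould and Kelly (2025) for recent quantitative bounds. Rounding of this kind leaves an uncovered set, which in our problem can cost much more than the remainder we wish to measure. We prove instead an inequality with no error term: on every instance, the expected cost of diving is at most an average of rescaled linear program values of random subsamples.

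Our deterministic program is related to the capacity-constrained transport problem of Korman and McCann (2015). Rates for a similar, entropic regularization are studied by Nenna and Pegon (2023). Our use of many scales follows Dudley (1969) and Ajtai et al. (1984), although here there is no metric to define the scales.

Section 1 gives the model and the main theorem. In §2 we analyze the heuristic, and in §3 we compare the random and deterministic linear programs. In §4 we confirm the count above for the classical capacitated VRP. Section 5 discusses the limits of the results. Three technical lemmas are proved in the Appendix.

## 1. A General Class of Routing Problems

### 1.1. Problem Definition

A customer is a point of a measurable space $\mathcal X$, which records its location and all other attributes. For a nonempty finite collection $\tau$ of customers, $c(\tau)\in[0,\infty]$ is the least cost of a tour that serves exactly $\tau$. It is infinite if no such tour is feasible, and we set $0\cdot\infty=0$. We make two assumptions.

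A1. *The cost $c$ is a symmetric measurable function of the customers, and for some $M\ge2$ we have $c(\tau)=\infty$ whenever $|\tau|>M$.*

A2. *There is a constant $C$ such that $c(\{x\})\le C$ for all $x\in\mathcal X$.*

The class of Federgruen and van Ryzin (1997) has bounded tour sizes and costs. Their capacitated, time window, pick-up and delivery, inventory and arc routing models are therefore examples.

For a finite set $S$ of customers and $z\in\mathbb R_+^S$, let
$$f(z)=\min\Big\{\sum_\tau c(\tau)y_\tau:\ \sum_{\tau\ni i}y_\tau=z_i\ \ (i\in S),\ \ y\ge0\Big\}.\tag{1}$$
The set partitioning relaxation for $V\subseteq S$ has value $c^{LP}(V)=f(\mathbf 1_V)$. Requiring $y$ to be integer gives the optimal cost $c^*(V)$. If dropping a customer never raises the cost of a tour, the set covering formulation has the same two values.

**Diving Heuristic**

1. Set $V=S$.
2. Find any optimal solution $y$ of the relaxation for $V$.
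3. Select one tour, choosing $\tau$ with probability proportional to $y_\tau$.
4. Remove its customers from $V$. If $V\ne\emptyset$, return to Step 2.

Let $c^H(S)$ be the total cost of the selected tours. The heuristic solves at most $n=|S|$ linear programs with $O(n^M)$ columns each. Given the tour costs, it is polynomial for fixed $M$.

### 1.2. A Deterministic Linear Program

Let $\mu$ be a probability measure on $\mathcal X$. Consider symmetric measurable functions $g_j:\mathcal X^j\to[0,\infty)$, $j=1,\dots,M$, where $g_j$ describes the use of tours with $j$ stops. Write $g_j^{[l]}$ for the function of $l$ arguments obtained by integrating the other $j-l$ against $\mu$.

DEFINITION 1. The family $g$ is a *plan of resolution $m\ge1$* if, almost everywhere,
$$\sum_{j=1}^M g_j^{[1]}=1\qquad\text{and}\qquad g_j^{[l]}\le m^{l-1}\quad(2\le l\le j\le M).\tag{2}$$
Its cost is $\sum_j j^{-1}\int c\,g_j\,d\mu^j$. We let $\Gamma(m)$ be the infimum of the costs of such plans.

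The first constraint says that every customer is served once. The others limit how precisely customers may be matched with each other. They hold automatically if $g$ depends only on which of $m$ equally likely types each customer has, so plans generalize aggregation. Clearly $\Gamma$ is nonincreasing, and the plan $g_1=1$ gives $\Gamma\le C$.

### 1.3. The Main Theorem

Let $S^{(n)}$ consist of independent customers $X_1,\dots,X_n$ with law $\mu$, identified with their indices. Put $\ell(n)=E[c^{LP}(S^{(n)})]/n$. Adding optimal solutions for the $n$ subsets of size $n-1$ and dividing by $n-1$ shows that $\ell(n)\le\ell(n-1)$. Let $\gamma=\lim_n\ell(n)$, and define the errors
$$e^\Gamma(n)=\Gamma(n)-\gamma,\qquad e^{LP}(n)=\ell(n)-\gamma,$$
$$e^*(n)=\frac{E[c^*(S^{(n)})]}n-\gamma,\qquad e^H(n)=\frac{E[c^H(S^{(n)})]}n-\gamma.$$
For a nonnegative sequence $e$, let
$$\mathcal M_\beta e(n)=\max_{1\le m\le n}(m/n)^\beta e(m).$$
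This is the smallest majorant of $e$ whose product with $n^\beta$ is nondecreasing. For $\beta>0$, it tends to zero whenever $e$ does.

THEOREM 1. *Under A1 and A2, for every $\mu$ and $n$,*
$$0\le e^\Gamma(n)\le e^{LP}(n)\le e^*(n)\le e^H(n).$$
*Moreover, with constants $K$ that depend only on $M$ and $\beta$:*

a) $e^H(n)\le K\,\mathcal M_\beta e^{LP}(n)$ *for* $0<\beta<1$;

b) $e^H(n)\le K\big(\mathcal M_\beta e^\Gamma(n)+Cn^{-\beta}\big)$ *for* $0<\beta<1/2$.

COROLLARY 1. *Assume A1 and A2. If $0<\alpha<1/2$ and one of the four errors is $O(n^{-\alpha})$, or $\Theta(n^{-\alpha})$, then so are all four. For the three errors $e^{LP},e^*,e^H$, the same holds for all $0<\alpha<1$.*

PROOF. Take $\beta\in(\alpha,1/2)$. An upper bound on any of the errors gives $e^\Gamma(n)\le An^{-\alpha}$ for some $A$, and part b) then gives $e^H(n)=O(n^{-\alpha})$.

Suppose one of the errors is also $\Omega(n^{-\alpha})$, so that $e^H$ is. For $n=Nm$, part b) and the monotonicity of $e^\Gamma$ give
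$$e^H(n)\le K\big(AN^{\alpha-\beta}n^{-\alpha}+e^\Gamma(m)+Cn^{-\beta}\big).$$
Fixing a sufficiently large integer $N$, we obtain $e^\Gamma(m)=\Omega(m^{-\alpha})$. The second assertion follows in the same way from part a). □

## 2. Analysis of the Diving Heuristic

### 2.1. A Bound for Every Instance

Fix a finite set $S$. Let $S_p$ retain each customer independently with probability $p$, and define
$$L(p)=E[c^{LP}(S_p)]/p.$$

THEOREM 2. *Assume A1 and A2. Let $0<\beta<1$ and $p_0=e^{-1/(1-\beta)}/(4M)$. Then for every instance $S$,*
$$c^*(S)\le E[c^H(S)]\le\int_0^1\beta u^{\beta-1}L(p_0u)\,du.$$

The weights on the right integrate to one, so the leading term passes through the bound without loss.

We prove the theorem by comparing the removal of tours with the independent removal of customers. The comparison uses heavy-tailed random weights. Set $\nu=1/(1-\beta)$ and $b=Me^\nu$. Let $Z_i$ be independent with $P\{Z_i>s\}=\min(1,s^{-\nu})$, so that $EZ_i=1/\beta$. For $V\subseteq S$ and $q\in(0,1)$, let $W_i$, $i\in V$, independently equal $Z_i$ with probability $q$ and zero otherwise. Put $W_i=0$ outside $V$.

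By duality, $f(z)$ is the maximum of $\phi^Tz$ over the finitely many vertices $\phi$ of the dual polyhedron of (1). In particular, $f$ is convex and positively homogeneous. Let $\phi(z)$ be the first maximizing vertex in some fixed order. For $J\subseteq S$, define
$$\Delta_z(J)=f(z\mathbf 1_{S\setminus J})-f(z)+\sum_{i\in J}z_i\phi_i(z).$$
This is nonnegative, because $\phi(z)$ is a subgradient of $f$ at $z$.

LEMMA 1. *If $\tau\subseteq V$, $|\tau|\le M$ and $q\le1/(2b)$, then*
$$E\Delta_W(\tau)\le\frac1{1-bq}\sum_{i\in\tau}E\Delta_W(\{i\}).$$

PROOF. Condition on the part $z^0$ of $W$ outside $\tau$, and write $F(w)=f(z^0+w)$. Suppose $w\ge0$ has support $J\subseteq\tau$ with $j=|J|\ge2$. Let $w^{-i}$ be $w$ with coordinate $i$ set to zero. Put $z=z^0+w$ and $v^i=\frac j{j-1}w^{-i}$. Since $w$ is the average of the $v^i$, convexity gives
$$\begin{aligned}\Delta_z(J)-\sum_{i\in J}\Delta_z(\{i\})&=F(0)+(j-1)F(w)-\sum_{i\in J}F(w^{-i})\\&\le\sum_{i\in J}\Big[\frac1jF(0)+\frac{j-1}jF(v^i)-F\Big(\frac{j-1}jv^i\Big)\Big]\\&\le\frac1j\sum_{i\in J}\Delta_{z^0+v^i}(J\setminus\{i\}).\end{aligned}$$
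The last step is the subgradient inequality at $z^0+v^i$.

Let $U(J)$ and $U'(J)$ be the expectations of $\Delta_W(\tau)$ and $\sum_{i\in\tau}\Delta_W(\{i\})$, given $z^0$ and given that the support of $W$ within $\tau$ is $J$. They agree when $|J|\le1$.

For $\lambda\ge1$, the density of $\lambda Z_i$ is at most $\lambda^\nu$ times that of $Z_i$. The density of $v^i$ is therefore at most $(j/(j-1))^{\nu(j-1)}\le e^\nu$ times that of $w^{-i}$. Hence, for $|J|\ge2$,
$$U(J)\le U'(J)+\frac{e^\nu}2\sum_{i\in J}U(J\setminus\{i\}).$$
The probability of the support $J$ is $q/(1-q)\le2q$ times that of $J\setminus\{i\}$. Each set arises as $J\setminus\{i\}$ in at most $M$ ways. Averaging over $J$ thus gives $EU\le EU'+bq\,EU$. These expectations are finite, since $f$ is Lipschitz and $EZ_i<\infty$. The lemma follows. □

PROOF OF THEOREM 2. Run the heuristic in continuous time, selecting each tour $\tau$ at rate $y_\tau$. Let $V_t$ be the set of unserved customers at time $t$. Cost accrues at expected rate $c^{LP}(V_t)$, so
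$$E[c^H(S)]=\int_0^\infty E[c^{LP}(V_t)]\,dt.\tag{3}$$

Define
$$\Phi_q(V)=\frac{Ef(W)}q,\qquad\Psi_q(V)=\frac1q\sum_{i\in V}E\Delta_W(\{i\})\ge0.$$
Jensen's inequality gives $c^{LP}(V)\le\beta\Phi_q(V)$. Since $Ef(W)$ is affine in each customer's retention probability,
$$q\,\partial_qEf(W)=\sum_{i\in V}E\big[f(W)-f(W\mathbf 1_{S\setminus\{i\}})\big].$$
Together with the identity $f(W)=\phi(W)^TW$, this yields
$$q\,\partial_q\Phi_q(V)=-\Psi_q(V).\tag{4}$$
The same identity, the constraints $\sum_{\tau\ni i}y_\tau=1$ and Lemma 1 give, for $q\le1/(2b)$,
$$\sum_\tau y_\tau\big[\Phi_q(V\setminus\tau)-\Phi_q(V)\big]=-\Phi_q(V)+\frac1q\sum_\tau y_\tau E\Delta_W(\tau)\le-\Phi_q(V)+\frac{\Psi_q(V)}{1-bq}.\tag{5}$$

Fix $t_0$, and let $q(t)$ solve $q'=q/(1-bq)$ on $[0,t_0]$ with $q(t_0)=1/(2b)$. By (4) and (5), $e^tE\Phi_{q(t)}(V_t)$ is nonincreasing. Since $\log q-bq-t$ is constant, $q(0)\ge e^{-t_0-1/2}/(2b)\ge p_0e^{-t_0}$. By (4), $\Phi_q$ is nonincreasing in $q$, and therefore
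$$E[c^{LP}(V_{t_0})]\le\beta e^{-t_0}\Phi_{p_0e^{-t_0}}(S).$$
Substituting in (3) gives $E[c^H(S)]\le\beta\int_0^1\Phi_{p_0v}(S)\,dv$.

Finally, convexity and homogeneity imply $f(W)\le\int_0^\infty f(\mathbf 1_{\{i:W_i>s\}})\,ds$. Writing $\pi(s)=\min(1,s^{-\nu})$, we obtain
$$\begin{aligned}\int_0^1\Phi_{p_0v}(S)\,dv&\le\int_0^\infty\!\!\int_0^1\pi(s)L\big(p_0v\pi(s)\big)\,dv\,ds\\&=\int_0^\infty\!\!\int_0^{\pi(s)}L(p_0u)\,du\,ds=\int_0^1u^{\beta-1}L(p_0u)\,du.\qquad\square\end{aligned}$$

### 2.2. Random Instances

PROOF OF THEOREM 1 a). For $S=S^{(n)}$ we have $EL(p)=nE\ell(1+N)$, where $N$ is binomial with parameters $n-1$ and $p$. Since $E[1/(1+N)]\le1/(np)$, Jensen's inequality gives
$$\frac{EL(p)}n-\gamma\le\mathcal M_\beta e^{LP}(n)\,E\Big(\frac n{1+N}\Big)^\beta\le p^{-\beta}\mathcal M_\beta e^{LP}(n).$$
Apply Theorem 2 with $\beta'=(1+\beta)/2$ in place of $\beta$. The resulting integral of $u^{\beta'-\beta-1}$ is finite. □

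## 3. The Rate of Convergence of the Linear Program

### 3.1. The Lower Bound

LEMMA 2. $\Gamma(n)\le\ell(n)$.

PROOF. Choose an optimal solution $y$ for $S^{(n)}$ measurably, and symmetrize it by averaging over permutations of the customers. For $j\le\min(n,M)$, set
$$g_j(X_1,\dots,X_j)=\binom{n-1}{j-1}E\big[y_{\{1,\dots,j\}}\mid X_1,\dots,X_j\big],$$
and set $g_j=0$ for $j>n$. The first constraint in (2) follows from (1), and the cost of $g$ is $\ell(n)$. The tours of size $j$ that contain $\{1,\dots,l\}$ have total weight at most one. Hence $g_j^{[l]}\le\binom{n-1}{j-1}/\binom{n-l}{j-l}\le n^{l-1}$. □

### 3.2. Construction of a Fractional Solution

For the upper bound, we cover the sample in stages, using progressively coarser plans. Each stage covers most of what is left and smooths out the random imbalance created earlier.

Fix $\beta<1/2$. Below, $K_0,\dots,K_3$ depend only on $M$, while $K(p)$ depends only on $M$ and $p$ and may change between occurrences. Set $\delta=1/(4M)$. For an integer $B\ge2$, define
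$$\epsilon_s=2^{-Bs},\quad\theta_s=\frac{\delta\epsilon_{s+1}}2,\quad\zeta_s=\epsilon_{B(s+1)}^3,\quad R=(2^{B+1}K_1K_2)^2,\quad\eta_s=\eta_0R^{-s}.$$
Here $K_1,K_2\ge1$. We choose $B$ so large that
$$\zeta_s\le\theta_s/4\ \text{ for all }s,\qquad2K_3\epsilon_B\le\delta/8,\qquad R^\beta\le2^{B-1}.\tag{6}$$
The last condition can be met because $\beta<1/2$. The constant $\eta_0\in(0,1]$ is chosen afterwards, depending only on $M$ and $B$.

Let $m_s=\lfloor n\eta_s/M^2\rfloor$, and let $T$ be the first $s$ with $m_s=0$. For each $s<T$, take a plan $g^s$ of resolution $m_s$ and finite cost. For $\tau\subseteq\{1,\dots,n\}$ with $1\le|\tau|\le M$, put
$$y^s_\tau=g^s_{|\tau|}(X_\tau)\Big/\binom{n-1}{|\tau|-1},\qquad D^s_i=\sum_{\tau\ni i}y^s_\tau.$$
Write $E_Q$ for expectation given $(X_i)_{i\in Q}$, and $E_i$ for $E_{\{i\}}$. By (2) and the inequality $\binom{n-l}{j-l}/\binom{n-1}{j-1}\le(M/n)^{l-1}$,
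$$E_iD_i^s=1,\qquad E_J\sum_{\tau\supseteq J}y_\tau^s\le\eta_s^{|J|-1}\quad(J\ne\emptyset).\tag{7}$$

The uncovered part of customer $i$ consists of an active residual $r_i$, initially $1$, and of stored overflows. Stage $s=0,\dots,T-1$ proceeds as follows.

1. Form multipliers $u_\tau=\epsilon_s-\epsilon_{s+1}+\zeta_s+\sum_{j\in\tau}(r_j-E_\tau r_j)$.
2. Compute tentative residuals $\hat r_i=r_i-\sum_{\tau\ni i}y_\tau^su_\tau$.
3. Let $\chi_i$ be $(\hat r_i-(1-\delta)\epsilon_{s+1})/\theta_s$, truncated to $[0,1]$. Put $\chi_\tau=\prod_{j\in\tau}\chi_j$.
4. Give tour $\tau$ the weight $Y_\tau^s=y_\tau^su_\tau\chi_\tau N_\tau$, where $N_\tau=(\epsilon_s-\epsilon_{s+1})/E_\tau[u_\tau\chi_\tau]$.
5. Let $r_i^+=\max\{\hat r_i,(1-\delta)\epsilon_{s+1}\}$. Store the overflow $o_i^s=r_i-\sum_{\tau\ni i}Y_\tau^s-r_i^+$.
6. The new active residual is $r_i^+$. If $s+1=B(t+1)$ for some $t$, release $o_i^t$ from storage and add it to this residual.

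Step 3 prevents customers from being covered more than once. Step 4 is an attenuation of the kind used in online matching (see Ezra et al. 2022). It ensures that
$$E_\tau Y_\tau^s=(\epsilon_s-\epsilon_{s+1})y_\tau^s.\tag{8}$$
The cutoff in Step 3 is very sensitive to individual customers. Steps 5 and 6 confine this sensitivity to the overflow, and hold the overflow back until a stage that can tolerate it.

### 3.3. Analysis of the Construction

Let $P_s(i,j)=\sum_{\tau\ni i,j}y_\tau^s$ for $i\ne j$, and $P_s(i,i)=0$. Define the matrices
$$A_s=I+\operatorname{diag}(D^s)+P_s,\qquad G_0=I,\qquad G_{s+1}=A_s^2G_s.$$
Entrywise, $I\le G_s\le A_sG_s\le G_{s+1}$. For a random variable $F$ associated with customer $i$, put
$$\|F\|_p=\max_{Q\ni i,\ |Q|\le2M}\operatorname{ess\,sup}\,(E_Q|F|^p)^{1/p}.$$
The next two lemmas are proved in the Appendix.

LEMMA 3. *Let $K_1=2(2M)^4$. If (7) holds with $\eta_t\le2^{-t}$ for all $t\le s$, then for every integer $p\ge1$,*
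$$\Big\|\sum_lG_s(i,l)^2\Big\|_p\le K(p)K_1^s,\qquad\Big\|\sum_l(P_sG_s)(i,l)^2\Big\|_p\le K(p)K_1^s\eta_s.$$

LEMMA 4. *Let $F$ and $F^{(l)}$, $l\ne i$, be bounded functions of the sample, where $F^{(l)}$ does not depend on $X_l$. Then for $p\ge2$,*
$$\|F-E_iF\|_p\le K(p)\Big\|\Big(\sum_{l\ne i}(F-F^{(l)})^2\Big)^{1/2}\Big\|_p.$$

Deleting customer $l$ changes $D_i^s$ by $P_s(i,l)\le(P_sG_s)(i,l)$. The two lemmas therefore give
$$\|D_i^s-1\|_p\le K(p)K_1^{s/2}\sqrt{\eta_s}.\tag{9}$$

LEMMA 5. *For sufficiently small $\eta_0$, depending only on $M$ and $B$, the construction is well defined, and all weights, active residuals and overflows are nonnegative (a.s.).*

PROOF. For each $l$, consider a second run in which $y_\tau^s$ is replaced by zero for all $s$ and all $\tau\ni l$. This run keeps the terms $E_\tau r_j$ and $N_\tau$ of the original run, which are functions of $X_\tau$ alone. We mark its quantities by $(l)$. For customers other than $l$, they do not depend on $X_l$.

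We show by induction that the following statements hold at the start of stage $s$, for all $l\ne i$, all $t<s$, and all $Q\ni i$ with $|Q|\le M$.

(i) In every run, $(1-\delta)\epsilon_s\le r_i\le1$, and all earlier weights and overflows are nonnegative.

(ii) $E_Qr_i\le(1+\delta)\epsilon_s$ and $E_Qo_i^t\le K_3\epsilon_{B(t+1)}^2$.

(iii) $|r_i-r_i^{(l)}|\le K_2^sG_s(i,l)$ and $|o_i^t-o_i^{t,(l)}|\le K_0K_2^tG_{t+1}(i,l)/\epsilon_{t+1}$.

They are trivial for $s=0$. Assume them for $s$. By (i) and (ii), in every run
$$0\le\tfrac34\epsilon_s-2M\delta\epsilon_s\le u_\tau\le M+1.$$

*Mean of the tentative residual.* By (7) and (8), the uncovered part of customer $i$ has conditional mean $\epsilon_s$ given $X_i$. The overflows in storage have $B(t+1)>s$, so (ii) and (6) give
$$E_Q[\text{stored overflow of }i]\le2K_3\epsilon_B\epsilon_{s+1}\le\theta_s/4.\tag{10}$$
Since $E_\tau u_\tau=\epsilon_s-\epsilon_{s+1}+\zeta_s$ and $\zeta_s\le\theta_s/4$, it follows that
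$$\epsilon_{s+1}-\theta_s/2\le E_i\hat r_i\le\epsilon_{s+1}.\tag{11}$$

*Concentration.* In Step 2, separate the tours that contain $l$ from the others. Using (iii), we get
$$\begin{aligned}|\hat r_i-\hat r_i^{(l)}|&\le|1-D_i^s|\,|r_i-r_i^{(l)}|+\sum_{j\ne l}P_s(i,j)|r_j-r_j^{(l)}|+(M+2)P_s(i,l)\\&\le(M+3)K_2^s\big[\,|1-D_i^s|\,G_s(i,l)+(P_sG_s)(i,l)\big]\\&\le(M+3)K_2^s(A_sG_s)(i,l).\end{aligned}\tag{12}$$
Apply Lemma 4 with the middle bound. By Lemma 3, (9) and the Cauchy–Schwarz inequality,
$$\|\hat r_i-E_i\hat r_i\|_p\le K(p)(K_1K_2)^s\sqrt{\eta_s}=K(p)\sqrt{\eta_0}\,2^{-s}\epsilon_s.$$
Take $p=3B^2$, so that $\zeta_s=2^{-p(s+1)}$. As $\epsilon_s/\theta_s$ is constant, we can choose $\eta_0$, independently of $s$ and $n$, such that
$$\big(2\|\hat r_i-E_i\hat r_i\|_p/\theta_s\big)^p\le\frac{\zeta_s}{M(M+1)}.\tag{13}$$
By (11), $\chi_i<1$ implies $|\hat r_i-E_i\hat r_i|>\theta_s/2$. By Markov's inequality, the right side of (13) bounds the probability that $\chi_i<1$, conditionally on any set of at most $2M$ customers that includes $i$. Consequently
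$$\epsilon_s-\epsilon_{s+1}\le E_\tau[u_\tau\chi_\tau]\le\epsilon_s-\epsilon_{s+1}+\zeta_s.$$
Thus $N_\tau$ is well defined and positive, and $1-2\zeta_s/\epsilon_s\le N_\tau\le1$.

*Statement (i).* Consider any run. The new weights are nonnegative. If $\hat r_i>(1-\delta)\epsilon_{s+1}$, then
$$o_i^s=\sum_{\tau\ni i}y_\tau^su_\tau(1-\chi_\tau N_\tau)\ge0.\tag{14}$$
Otherwise $\chi_i=0$ and $o_i^s=r_i-(1-\delta)\epsilon_{s+1}\ge0$. The new residual is at least $(1-\delta)\epsilon_{s+1}$ by Step 5. It is at most one, because the residual, the stored overflows and the weights covering $i$ sum to one.

*Statement (ii).* By (11) and (13), $E_Qr_i^+\le\epsilon_{s+1}+\theta_s/2$. By (10), a released overflow adds at most $\theta_s/4$. The total is at most $(1+\delta)\epsilon_{s+1}$.

Since $r_i^+\ge\hat r_i$, the sum in (14) always bounds $o_i^s$ from above. Condition each of its terms on $Q\cup\tau$, a set of at most $2M$ customers. This gives
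$$E_Qo_i^s\le(M+1)(2\zeta_s/\epsilon_s+\zeta_s)\,E_QD_i^s.$$
Grouping tours by their intersection with $Q$ and using (7), we find $E_QD_i^s\le2^M$. Also $\zeta_s/\epsilon_s\le\epsilon_{B(s+1)}^2$. Hence we may take $K_3=3(M+1)2^M$.

*Statement (iii).* If $l\in\tau$, the two runs differ in $Y_\tau^s$ by at most $(M+1)y_\tau^s$. If $l\notin\tau$, they differ by at most
$$y_\tau^s\sum_{j\in\tau}\Big(|r_j-r_j^{(l)}|+\frac{M+1}{\theta_s}|\hat r_j-\hat r_j^{(l)}|\Big).$$
For $v\ge0$ we have $\sum_{\tau\ni i}y_\tau^s\sum_{j\in\tau}v_j\le(A_sv)_i$. Step 5, (iii) and (12) therefore yield
$$|o_i^s-o_i^{s,(l)}|\le K_0K_2^sG_{s+1}(i,l)/\epsilon_{s+1},$$
with $K_0$ depending only on $M$, whatever the value of $K_2\ge1$. We set $K_2=M+3+K_0$.

By (12), the two runs differ in $r_i^+$ by at most $(M+3)K_2^sG_{s+1}(i,l)$. If $o_i^t$ is released, then $1/\epsilon_{t+1}=2^{s+1}\le K_2^{(s+1)/2}$ and $t\le(s-1)/2$. It therefore contributes at most $K_0K_2^sG_{s+1}(i,l)$. The sum of the two bounds is $K_2^{s+1}G_{s+1}(i,l)$, which completes the induction. □

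### 3.4. Completion of the Proof of Theorem 1

Use the weights $\sum_{s<T}Y^s_\tau$, and cover what remains by single-customer tours. By Lemma 5, this is a feasible solution of the relaxation. By (8), stage $s$ has expected cost $n(\epsilon_s-\epsilon_{s+1})$ times the cost of $g^s$, and the expected total remainder is $n\epsilon_T$. Taking the infimum over the plans,
$$\ell(n)\le\sum_{s<T}(\epsilon_s-\epsilon_{s+1})\Gamma(m_s)+C\epsilon_T.$$

Let $\Gamma(\infty)=\lim_m\Gamma(m)$ and $\bar e=\Gamma-\Gamma(\infty)$. For $s<T$ we have $n/m_s\le2M^2R^s/\eta_0$. By (6), $\epsilon_sR^{\beta s}\le2^{-s}$. Since $m_T=0$, also $\epsilon_T\le R^{-\beta T}\le(M^2/(\eta_0n))^\beta$. Hence
$$\ell(n)-\Gamma(\infty)\le K\big(\mathcal M_\beta\bar e(n)+Cn^{-\beta}\big).\tag{15}$$
The right side tends to zero. With Lemma 2, this shows that $\Gamma(\infty)=\gamma$, so $\bar e=e^\Gamma$ and $0\le e^\Gamma\le e^{LP}$. The other inequalities in the chain are immediate. Part b) follows from part a), (15) and the identity $\mathcal M_\beta\mathcal M_\beta=\mathcal M_\beta$. □

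## 4. The Classical Capacitated VRP

Place the depot at the origin. Locations $x\in\mathbb R^2$ have a bounded density with bounded support. Loads $w$ are independent of the locations and uniform on $[0,a]^d$, where $0<a\le1$. A tour is feasible if its total load is at most one in each coordinate, and its cost is its Euclidean length. The number of stops is not restricted.

THEOREM 3. *In this model let $k=\lfloor2/a\rfloor$, and suppose that $d=1$ or $a=2/k$. Put*
$$\alpha=\frac{k-1}{2(k-1)+d}.$$
*Then both $E[c^{LP}(S^{(n)})]$ and $E[c^*(S^{(n)})]$ equal*
$$n\,aE|x|+\Theta(n^{1-\alpha}).$$
*The same holds for the diving heuristic restricted to tours with at most $M$ stops, for a suitable $M$ depending only on $a$.*

**Table 1. The Exponent $1-\alpha$**

| | $k=2$ | $k=3$ | $k=4$ | $k=10$ | $k\to\infty$ |
|---|---|---|---|---|---|
| $d=1$ | 2/3 | 3/5 | 4/7 | 10/19 | 1/2 |
| $d=2$, $a=2/k$ | 3/4 | 2/3 | 5/8 | 11/20 | 1/2 |

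The exponent $2/3$ of Bramel et al. (1992) is thus the first of an infinite sequence. Since $1/\alpha=2+d/(k-1)$, each load attribute counts as only $1/(k-1)$ of a dimension.

### 4.1. Proof of the Lower Bound

Let $\bar w_i$ be the average of the coordinates of $w_i$. For a feasible tour $\tau$, let $\rho=\max_{i\in\tau}|x_i|$, and define its excess by
$$\begin{aligned}\sigma(\tau)&=c(\tau)-2\sum_{i\in\tau}\bar w_i|x_i|\\&=[c(\tau)-2\rho]+2\rho\Big[1-\sum_{i\in\tau}\bar w_i\Big]+2\sum_{i\in\tau}\bar w_i(\rho-|x_i|).\end{aligned}\tag{16}$$
All three terms are nonnegative. If $y$ is optimal for the relaxation, then
$$E[c^{LP}(S^{(n)})]=naE|x|+E\sum_\tau y_\tau\sigma(\tau).$$

We first show that tours with at most $k$ stops carry substantial weight. Since $\sum_\tau y_\tau\ge\sum_i\bar w_i$ and $\sum_\tau|\tau|y_\tau=n$,
$$k\sum_{|\tau|\le k}y_\tau\ge\sum_\tau(k+1-|\tau|)y_\tau\ge(k+1)\sum_i\bar w_i-n.$$
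As $(k+1)a/2>1$, these tours have expected weight at least $3\kappa n$ for some $\kappa>0$.

Call a customer *ordinary* if $|x|\ge\xi$ and $\bar w\ge\xi$. Choose $\xi>0$ so that this fails with probability at most $\kappa$. Tours of at most $k$ customers, all ordinary, then have expected weight at least $2\kappa n$.

Suppose such a tour has $\sigma(\tau)\le t$. By (16), its load is within $O(t)$ of one in every coordinate, and $\rho-|x_i|=O(t)$ for each of its customers. Moreover,
$$2\rho+t\ge c(\tau)\ge|x_i|+|x_i-x_j|+|x_j|,$$
so its customers are within $O(t)$ of each other. The expected number of such tours is therefore $O(\sum_{j\le k}n^jt^{2(j-1)+d})$.

Take $t=t_0n^{-\alpha}$ with $t_0\le1$. Since $(j-1)(1-2\alpha)\le\alpha d$ for $j\le k$, this number is $O(t_0n)$, and it is at most $\kappa n$ for small $t_0$. Each tour has $y_\tau\le1$. Hence $E\sum_\tau y_\tau\sigma(\tau)\ge\kappa t_0n^{1-\alpha}$. □

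### 4.2. Proof of the Upper Bound

By Corollary 1, it suffices to exhibit good plans. We begin with scalar loads.

A *template* is a random vector of loads, of fixed length and with sum one, divided into groups of at least $k$ loads each. We require three properties:

- The group totals are bounded away from zero.
- Given the totals, the groups are independent.
- Given the totals, any $j-1$ loads from a group of size $j$ have a uniformly bounded joint density.

LEMMA 6. *There are finitely many templates, with positive weights, such that the weighted sum of the laws of all their individual loads is the uniform law on $[0,a]$. If $a=2/k$, one template with a single group of size $k$ suffices.*

The proof is in the Appendix. Let $M$ be the greatest length of these templates, and let $h=1/N$ for an integer $N\ge2$.

*Loads.* Multiply the loads in each group by a common factor, uniform on $[1-h,1]$ and independent of everything else. If $d>1$, use independent copies of the single template, and of its factor, in the $d$ coordinates. The resulting tours are feasible and are filled to within $h$. Given the original totals, a complete group has density $O(h^{-d})$, and any proper part of a group has density $O(1)$. The weighted sum of the laws of the individual loads is at most $(1-h)^{-d}$ times the uniform law.

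*Locations.* Cut a square containing the support into $N$ vertical strips of equal probability, and cut each strip into $N$ boxes of equal probability. The average diameter of a box is $O(h)$. Choose a box uniformly, and draw the locations of the tour independently from the location law conditioned on that box. Any $l$ of them have density at most $h^{-2(l-1)}$ relative to the product law.

*The plan.* A template of length $j$ now defines a law on $\mathcal X^j$. Add its symmetrized density relative to $\mu^j$ to $g_j$, multiplied by $j(1-h)^d$ and by the weight of the template. Then $\sum_{j\ge2}g_j^{[1]}\le1$. Let $g_1$ make up the difference, which has total mass $1-(1-h)^d=O(h)$.

Any $l$ customers of a tour include at most $(l-1)/(k-1)$ complete groups. Therefore
$$g_j^{[l]}=O\big(h^{-2(l-1)-d(l-1)/(k-1)}\big)=O\big(h^{-(l-1)/\alpha}\big),$$
and the plan has resolution $O(h^{-1/\alpha})$.

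By (16), a tour generated from a template has excess at most a constant times the sum of $h$ and the diameter of its box. The plan thus costs $aE|x|+O(h)$. No plan costs less than $aE|x|$, because $\sigma\ge0$. For the problem restricted to $M$ stops, it follows that $\gamma=aE|x|$ and $e^\Gamma(m)=O(m^{-\alpha})$.

Since $\alpha<1/2$, Corollary 1 gives $e^H(n)=O(n^{-\alpha})$. The heuristic solution is feasible for the unrestricted problem, so together with §4.1 this proves Theorem 3. □

## 5. Limits of the Results

The threshold $1/2$ in Theorem 1 b) cannot be raised. Take two equally likely customer types. Let a mixed pair cost zero and a single customer cost one, with no other tours feasible. Then $\Gamma(m)=0$ for $m\ge2$, whereas $e^{LP}(n)=\Theta(n^{-1/2})$.

Similarly, Theorem 2 fails for $\beta>1$, whatever the constant $p_0$. Take an odd number $n$ of customers, with pairs costing zero and single customers costing one. Then $c^*=1$ and $L(p)=n(1-p)^{n-1}$, so the integral is $O(n^{1-\beta})$.

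We have not settled the endpoint cases $\beta=1/2$ and $\beta=1$. Our results concern orders of magnitude, and the constants in §3 are very large. Finally, Theorem 3 bounds the expected integrality gap by $O(n^{1-\alpha})$, but we do not prove a matching lower bound on the gap itself.

## Appendix

PROOF OF LEMMA 3. For $\emptyset\ne J\subseteq U$, group the tours containing $J$ by their intersection $J'$ with $U$. By (7),
$$E_U\sum_{\tau\supseteq J}y_\tau^t\le\sum_{J\subseteq J'\subseteq U,\ |J'|\le M}\eta_t^{|J'|-1}\le\eta_t^{|J|-1}(1+|U|\eta_t)^M.\tag{17}$$

The two sums in the lemma are the $(i,i)$ entries of $G_sG_s^T$ and $P_sG_sG_s^TP_s$. Expand the $p$th power of either entry as a sum over $p$ successive closed walks from $i$, each with at most $4s+2$ steps. A step of level $t$ either stays in place with weight one, or selects a tour $\tau$ containing the current customer and moves to a member of $\tau$, with weight $y_\tau^t$. Each level occurs at most four times in a walk.

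Take the expectation given $Q$, summing out the steps in reverse order. At each step, condition on the union $U$ of $Q$ and the tours of all earlier steps. This set has at most $u=2M+Mp(4s+2)$ elements. By (17), a step of level $t$ contributes a factor of at most
$$1+M(1+u\eta_t)^M\le2M(1+u2^{-t})^M.$$
In the second sum, the last step of each walk uses a tour that contains two prescribed, distinct members of $U$. It therefore contributes at most $\eta_s(1+u2^{-s})^M$.

The first norm is thus at most
$$(2M)^{4s+2}\prod_{t\ge0}(1+u2^{-t})^{4M},$$
and the second is at most $\eta_s$ times this quantity. The logarithm of the product is $O(M\log^2u)$, which is $o(s)$ for fixed $M$ and $p$. Hence the product is at most $K(p)2^s$. □

PROOF OF LEMMA 4. We use two classical inequalities, valid for $1<p<\infty$ with constants depending only on $p$.

- The $L^p$ norm of a sum of martingale differences $d_l$ is at most a constant times that of $(\sum_ld_l^2)^{1/2}$ (Burkholder 1973).
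- For any filtration $(\mathcal F_l)$ and any random variables $a_l$, the $L^p$ norm of $(\sum_lE[a_l\mid\mathcal F_l]^2)^{1/2}$ is at most a constant times that of $(\sum_la_l^2)^{1/2}$ (Stein 1970).

Put $a_l=F-F^{(l)}$, and let $\Sigma$ be the norm on the right side of the lemma. Condition on $Q$ and reveal the other customers one at a time. Since $F^{(l)}$ does not depend on $X_l$, the martingale difference of $F$ on revealing $X_l$ is
$$E[a_l\mid\mathcal F_l]-E[a_l\mid\mathcal F_{l-1}].$$
The two inequalities give $(E_Q|F-E_QF|^p)^{1/p}\le K(p)\Sigma$.

Now start from $X_i$ and reveal the other members of $Q$. The same identity bounds each increment by $2\Sigma$, so $|E_QF-E_iF|\le4M\Sigma$. □

PROOF OF LEMMA 6. We first construct, for each $j\ge2$, a *zero-sum vector* $(v_1,\dots,v_j)$. Its coordinates are uniform on $[-1,1]$, they sum to zero, and any $j-1$ of them have a bounded joint density. Because the sum is fixed, it suffices to check the last property for one choice of $j-1$ coordinates.

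For $j=2$, take $(v,-v)$. For $j=3$, we use the hexagon distribution from the Colonel Blotto game (Gross and Wagner 1950). Draw $\rho$ with density $3\rho^2$ on $[0,1]$, and then a uniform point of the hexagonal curve $\{\sum v_i=0,\ \max|v_i|=\rho\}$. The planar density is bounded. Given $\rho$, a coordinate equals each of $\pm\rho$ with probability $1/6$, and is otherwise uniform on $[-\rho,\rho]$. Its density is therefore $v^2/2+(1-v^2)/2=1/2$.

To pass from $j$ to $j+1$, replace $v_j$ by a pair $(v',v'')$. Draw the pair conditionally on $v_j$ alone, so that $(-v_j,v',v'')$ has the hexagon law. The conditional density of $v'$ is bounded, so all the properties persist.

Next we remove intervals that are symmetric about reciprocals of integers, a standard device in bin packing (see Coffman and Lueker 1991). The loads $1/k+(a-1/k)v_i$, $i=1,\dots,k$, form a one-group template and are uniform on $[a_1,a]$, where
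$$0\le a_1=\frac2k-a<\frac2{k(k+1)}.$$
If $a_1=0$, we are done. Otherwise, repeat the step on $[0,a_1]$ with $\lfloor2/a_1\rfloor\ge k(k+1)$ in place of $k$. This leaves either nothing or an interval $[0,2\omega]$ with $1/\omega\ge3k+2$.

For this last interval, let $V$ be uniform on $[-1,1)$. Let $J$ be the even integer for which $V'=1/\omega-J-V$ lies in $[-1,1)$. Then $V'$ is also uniform, $J\ge3k$, and $J$ takes at most two values.

Given $V$, form three independent groups of sizes $k$, $k$ and $J-2k$, whose $v$-coordinates sum to $V$, $V'$ and $0$. The third group is a zero-sum vector. The first two consist of the last $k$ coordinates of a zero-sum vector of length $k+1$, conditioned on its first coordinate being $-V$ or $-V'$, respectively.

The loads $\omega(1+v_i)$ sum to $\omega(J+V+V')=1$, and each group total is at least $\omega$. The loads in the first two groups are uniform on $[0,2\omega]$. Those in the third are uniform on that interval given $J$. Conditioning on $J$ yields at most two templates, which we weight in proportion to the probabilities of the values of $J$. Finally, scale the weights so that each of the intervals receives its uniform probability. □
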